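# A short proof that the local convex hull recovers a smooth support

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local convex hull of a sample is the union, over all observations, of the convex hulls of their neighbors within a fixed radius. Suppose that balls of a fixed radius roll freely inside and outside the compact support $S\subset\mathbb R^d$, and that the density on $S$ is at least a positive constant times the $\alpha$-th power of the distance to $\partial S$. For a radius of order $(\ln n/n)^{1/(d+1+2\alpha)}$, Aaron and Bodart proved that, eventually almost surely, the estimator and its boundary are homeomorphic to $S$ and $\partial S$, with errors at most of order $(\ln n/n)^{2/(d+1+2\alpha)}$. We give a short, self-contained proof. It rests on one union bound and the parallelogram identity, and requires no description of the faces of the estimator.

## 1 Introduction

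Consider a sample $\mathcal X_n=\{X_1,\dots,X_n\}$, taken from an i.i.d. sequence whose density $f$ has compact support $S\subset\mathbb R^d$. An estimator $\hat S_n$ of $S$ may be judged by the volume $|\hat S_n\Delta S|$ of the symmetric difference, by the Hausdorff distance $d_H(\partial\hat S_n,\partial S)$ between the boundaries, and by whether it has the topology of $S$.

Devroye and Wise [6] studied the union of small balls centered at the observations. Faster rates are available under shape restrictions, through the convex hull for smooth convex supports [8] and through the $r$-convex hull for smooth non-convex ones [12]. Following a nearest-neighbor construction of Getz and Wilmers [10], Aaron and Bodart [1] introduced the local convex hull
$$
\hat H_r=\bigcup_{X\in\mathcal X_n}\mathcal H\big(B(X,r)\cap\mathcal X_n\big),
$$
where $\mathcal H$ is the convex hull and $B(X,r)$ is a closed ball. Their main result says that, under the assumptions of Section 2.2, this estimator has errors $O(r^2)$ and is homeomorphic to $S$. These are Theorems 3 and 4 in the preprint of [1], whose numbering we use. We reprove both in full. The results of [1] on non-smooth supports are not considered here.

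The only earlier proof we know is that of [1]. It obtains the rates from a bound on the covering radius of the sample, a bound on empty tangent cylinders, and a case analysis in which these cylinders are perturbed. For the homeomorphism, it makes a third probabilistic estimate, describes the faces of $\hat H_r$ using general position, and controls their normals. A further case analysis shows that the projection from $\partial\hat H_r$ to $\partial S$ is injective.

Two observations replace these steps.

1. Every point of $S$ at depth at least $Kr^2$, for a suitable constant $K$, is a convex combination of nearby observations. This has to be checked only at the vertices of a grid, since convexity then fills in the cells.
2. A point of $\hat H_r$ near $\partial S$ enters the interior of $\hat H_r$ when it is moved slightly along the inward normal of $S$. This follows from the first observation and the parallelogram identity.

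The second observation makes $\partial\hat H_r$ a continuous graph over $\partial S$, and a homeomorphism of the whole space can then be written down.

Several ingredients are borrowed. Trapping the boundary in a thin tube, recentering balls at observations, and matching the boundaries along normals all come from [1]. Placing an observation in each orthant around a point is a classical device for random polytopes; compare [5]. The outer inclusion of Lemma 2 is a crude form of an estimate in [4]; see also [7, Lemma 3.2]. Arguments along normal segments are used in [11] for unions of balls and in [2] for planar $\alpha$-shapes. Our last step is close to [3, Lemma 4], which concerns complexes assumed to meet normal segments in intervals and to have no vertical simplex of dimension less than $d$. Our main contribution is the direct proof of the second observation, in Lemma 3.

Section 2 sets up the geometry and states the two theorems. The rates are established in Section 3 and the homeomorphism in Section 4.

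## 2 General framework and main results

### 2.1 Notation and geometrical concepts

A property holds *eventually almost surely* (e.a.s.) if, with probability one, it holds for all large $n$. We write
$$
L(x,s)=\mathcal H\big(B(x,s)\cap\mathcal X_n\big).
$$
Thus $\hat H_r=\bigcup_{X\in\mathcal X_n}L(X,r)$ is compact, and $L(x,s)\subset L(y,s+\|x-y\|)$ for all $x,y$.

**Definition 1.** Balls of radius $R>0$ *roll freely inside and outside* $S$ if, for each $p\in\partial S$, there is a unit vector $u_p$ such that the open balls of radius $R$ centered at $p+Ru_p$ and $p-Ru_p$ lie in $S$ and $S^c$ respectively.

This is the condition of [1], since an inner and an outer ball through $p$ have disjoint interiors and are therefore tangent at $p$.

The *depth* of $x$ is $\delta(x)=d(x,\partial S)$ if $x\in S$, and $\delta(x)=-d(x,\partial S)$ otherwise. We have $S=\{\delta\ge0\}$. The function $\delta$ is $1$-Lipschitz, because a segment from $S$ to $S^c$ meets $\partial S$. Put
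$$
\rho=R/2,\qquad T=\{|\delta|\le\rho\},\qquad \Phi(p,t)=p+tu_p .
$$
The following facts are standard (see [9, 13]). We include a proof for completeness.

**Proposition 1.** *Let $S$ be a nonempty compact set such that balls of radius $R$ roll freely inside and outside $S$.*

*i) $\Phi$ is a homeomorphism from $\partial S\times[-\rho,\rho]$ onto $T$, and $\delta(\Phi(p,t))=t$.*

*ii) For $x=\Phi(p,t)$ with $|t|\le\rho$, put $u_x=u_p$. Then, for all $y\in\mathbb R^d$,*
$$
\big|\delta(y)-\delta(x)-\langle u_x,y-x\rangle\big|\le\|y-x\|^2/R. \tag{1}
$$

*iii) The set $\{|\delta|\le\varepsilon\}$ has volume $O(\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* The rolling condition says that $\delta(p\pm Ru_p)=\pm R$. Since $\delta$ is $1$-Lipschitz,
$$
R-\|y-p-Ru_p\|\le\delta(y)\le\|y-p+Ru_p\|-R. \tag{2}
$$
Taking $y=\Phi(p,t)$ gives $\delta(\Phi(p,t))=t$. For $a>0$, the inequality $s\le(a^2+s^2)/(2a)$ gives
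$$
\|au_p+v\|\le a+\langle u_p,v\rangle+\|v\|^2/(2a).
$$
Inserting this in (2), with $a=R\pm t\ge R/2$ and $v=\pm(y-x)$, yields (1) with the vector $u_p$.

In particular $u_p=\nabla\delta(x)$. Hence $x$ determines $t$, $u_p$ and $p$, so $\Phi$ is injective. The case $t=0$ shows that $u_p$ is the only unit vector with $\delta(p\pm Ru_p)=\pm R$. The map $p\mapsto u_p$ therefore has a compact graph and is continuous.

Now let $x\in T$, let $t=\delta(x)$, and choose $p\in\partial S$ with $\|x-p\|=|t|$. By (2), $\|x-p\pm Ru_p\|\ge|t|+R$, with the sign of $t$. This is an equality case of the triangle inequality, so $x-p=tu_p$. Thus $\Phi$ is a continuous bijection between compact sets, which completes i) and ii).

For iii), let $\varepsilon\le\rho$ and let $(e_k)$ be the standard basis. The set $\{|\delta|\le\varepsilon\}$ is the union of its $d$ subsets $A_k$ on which $|\langle u_x,e_k\rangle|\ge1/d$. If $x$ and $x+se_k$ lie in $A_k$ and $|s|\le R/(2d)$, then (1) gives $2\varepsilon\ge|s|/(2d)$. So a segment of length $R/(2d)$ parallel to $e_k$ meets $A_k$ in a set of length at most $4d\varepsilon$. As $T$ is bounded, Fubini's theorem gives $|A_k|=O(\varepsilon)$. ∎

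### 2.2 Main results

**Theorem 1** ([1, Theorem 3]). *Let $X_1,X_2,\dots$ be i.i.d. with a density $f$ whose support $S\subset\mathbb R^d$, $d\ge1$, is compact. Suppose that balls of radius $R>0$ roll freely inside and outside $S$ and that, for some $\alpha\ge0$ and $C_f>0$,*
$$
f(x)\ge C_f\,d(x,\partial S)^\alpha\qquad(x\in S).
$$
*Fix any $\lambda>0$ and set $r_n=\lambda(\ln n/n)^{1/(d+1+2\alpha)}$. Then there is a non-random constant $C$ such that, e.a.s.,*
$$
|\hat H_{r_n}\Delta S|+d_H(\partial\hat H_{r_n},\partial S)\le C\Big(\frac{\ln n}{n}\Big)^{2/(d+1+2\alpha)}.
$$

The topological conclusion of [1, Theorem 4] comes out in a slightly stronger form, since one map of the ambient space handles both the set and its boundary.

**Theorem 2.** *With $S$, $f$ and $r_n$ as in Theorem 1, there is e.a.s. a homeomorphism of $\mathbb R^d$ that maps $S$ onto $\hat H_{r_n}$. In particular, e.a.s., $\hat H_{r_n}$ is homeomorphic to $S$ and $\partial\hat H_{r_n}$ is homeomorphic to $\partial S$.*

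From now on the hypotheses of Theorem 1 are in force, and we write $r=r_n$ and $\hat H=\hat H_{r_n}$.

## 3 Proof of Theorem 1

### 3.1 Technical lemmas

The first lemma is the only probabilistic estimate that we need.

**Lemma 1.** *There is a constant $K\ge4/R$ such that, e.a.s.,*
$$
x\in L(x,r/20)\quad\text{for every $x$ with }\delta(x)\ge Kr^2. \tag{3}
$$

*Proof.* Put $c=1/(40d)$, define $\kappa$ by $C_f\,c^{d-1}\kappa\,\lambda^{d+1+2\alpha}=4$, and set $K=\kappa+2+4/R$. Take $n$ so large that $\kappa r\le c$, $r\le1/40$ and $r+r^2\le\rho$.

Fix a point $z$ with $\delta(z)\ge(K-1)r^2$. Choose orthonormal coordinates, with last axis along $u_z$ if $z\in T$, and consider the box
$$
Q=z+[-cr,cr]^{d-1}\times[-\kappa r^2,\kappa r^2]\subset B(z,r/40).
$$
We have $\delta\ge r^2$ on $Q$. Indeed, (1) gives $\delta\ge(K-1-\kappa-1/R)r^2$ on $Q$ if $z\in T$, and otherwise $\delta\ge\rho-r$ on $Q$. The coordinate hyperplanes through $z$ therefore cut $Q$ into $2^d$ boxes, each of probability at least
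$$
C_f\,r^{2\alpha}(cr)^{d-1}\kappa r^2=4\ln n/n .
$$
Every closed half-space containing $z$ contains one of these boxes. So if each box holds an observation, no hyperplane strictly separates $z$ from $Q\cap\mathcal X_n$, and $z\in L(z,r/40)$. Hence
$$
\mathbb P\big(z\notin L(z,r/40)\big)\le2^d(1-4\ln n/n)^n\le2^dn^{-4}.
$$

Tile $\mathbb R^d$ by a grid of cubes of diameter $r^2$. The number of grid vertices in $S$ is $O(r^{-2d})=O(n^2)$. By the union bound and the Borel–Cantelli lemma, e.a.s. every vertex $z$ with $\delta(z)\ge(K-1)r^2$ lies in $L(z,r/40)$.

If $\delta(x)\ge Kr^2$, this applies to each vertex $z$ of a cube containing $x$, and gives $z\in L(z,r/40)\subset L(x,r/20)$. Being convex, $L(x,r/20)$ contains the whole cube, and hence $x$. ∎

Put $\varepsilon=Kr^2$. E.a.s., $\mathcal X_n\subset S$, property (3) holds, and
$$
2\varepsilon+13r^2/R<r/20, \tag{4}
$$
which implies $\varepsilon<r<\rho$. **For the rest of the paper we fix $n$ and a sample with these three properties.** All that follows is deterministic.

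**Lemma 2.** *We have $\{\delta\ge\varepsilon\}\subset\hat H\subset\{\delta\ge-\varepsilon\}$.*

*Proof.* If $\delta(x)\ge\varepsilon$, then by (3) some observation $X$ lies in $B(x,r/20)$, and $x\in L(x,r/20)\subset L(X,r)\subset\hat H$.

For the second inclusion, let $x\in\hat H\setminus S$. It is a convex combination $\sum a_jY_j$ of observations in a ball $B(X,r)$ with $X\in\mathcal X_n$. Then $x\in T$, because $\|x-X\|\le r$. Apply (1) with $y=Y_j$ and average. The linear terms cancel, and $\|Y_j-x\|\le2r$, so
$$
0\le\sum a_j\delta(Y_j)\le\delta(x)+4r^2/R\le\delta(x)+\varepsilon .\qquad ∎
$$

### 3.2 Proof of Theorem 1

By Lemma 2, both $\hat H\Delta S$ and $\partial\hat H$ lie in $\{|\delta|\le\varepsilon\}$. Proposition 1 iii) gives $|\hat H\Delta S|=O(\varepsilon)$.

For $p\in\partial S$, the segment from $\Phi(p,-\rho)\notin\hat H$ to $\Phi(p,\rho)\in\hat H$ meets $\partial\hat H$ at some point $\Phi(p,t)$, and necessarily $|t|\le\varepsilon$. Hence $d_H(\partial\hat H,\partial S)\le\varepsilon$. Since $\varepsilon=Kr_n^2$, the theorem follows. ∎

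## 4 Proof of Theorem 2

### 4.1 A technical lemma

**Lemma 3.** *If $x\in\hat H\cap T$, then $x+su_x$ is an interior point of $\hat H$ for all sufficiently small $s>0$.*

*Proof.* Write $x=\sum a_jY_j$ as a convex combination, with all $a_j>0$, of observations lying in a ball $B(X,r)$ with $X\in\mathcal X_n$. We may assume that, for some $k$, the midpoint $m=(Y_1+Y_k)/2$ satisfies
$$
\|m-X\|\le\tfrac{\sqrt3}{2}\,r. \tag{5}
$$
Indeed, if all the $Y_j$ lie in $B(Y_1,r)$, replace $X$ by $Y_1$ and take $k=1$. Otherwise choose $k$ with $\|Y_1-Y_k\|>r$. The parallelogram identity then gives
$$
\|m-X\|^2=\tfrac12\|Y_1-X\|^2+\tfrac12\|Y_k-X\|^2-\tfrac14\|Y_1-Y_k\|^2\le\tfrac34r^2 .
$$

We first move $m$ inward. Let $y=m+(r/20)u_x$, so that $\|m-x\|\le2r$ and $\|y-x\|\le3r$. Apply (1) at $x$ to both $y$ and $m$, and subtract. Since $m\in\hat H$, Lemma 2 and (4) give
$$
\delta(y)\ge\delta(m)+r/20-13r^2/R>\varepsilon .
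$$
Moreover, $\|y-X\|<19r/20$ by (5). These two strict inequalities persist for all $y'$ near $y$, and (3) then gives $y'\in L(y',r/20)\subset L(X,r)$. So $y$ is an interior point of $L(X,r)$.

Convexity transfers this motion from $m$ to $x$. For $0<\theta<\min_ja_j$, the point $w=(x-\theta m)/(1-\theta)$ is a convex combination of the $Y_j$, so $w\in L(X,r)$. Therefore
$$
x+\theta\,\frac r{20}\,u_x=(1-\theta)w+\theta y
$$
is an interior point of the convex set $L(X,r)\subset\hat H$. ∎

### 4.2 Proof of Theorem 2

For $p\in\partial S$, let
$$
g(p)=\min\{t\in[-\rho,\rho]:\Phi(p,t)\in\hat H\}.
$$
By compactness of $\hat H$ and Lemma 2, the minimum exists and $|g(p)|\le\varepsilon<\rho$. We claim that
$$
\hat H\cap T=\{\Phi(p,t):p\in\partial S,\ g(p)\le t\le\rho\}. \tag{6}
$$
Otherwise $\Phi(p,t)\notin\hat H$ for some $p$ and some $t\in(g(p),\rho]$. As $\hat H$ is closed, there is a largest $t'\in[g(p),t)$ with $\Phi(p,t')\in\hat H$. This contradicts Lemma 3 at the point $\Phi(p,t')$.

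Next, $g$ is continuous. It is lower semicontinuous because $\hat H$ is closed and $\Phi$ is continuous. For upper semicontinuity, fix $p$ and a small $s>0$. By Lemma 3, $\Phi(p,g(p)+s)$ is interior to $\hat H$. So for $q\in\partial S$ near $p$ we have $\Phi(q,g(p)+s)\in\hat H$, whence $g(q)\le g(p)+s$.

Finally, define $\Psi:T\to T$ by
$$
\Psi\big(\Phi(p,t)\big)=\Phi\Big(p,\ t+\big(1-|t|/\rho\big)\,g(p)\Big).
$$
Since $|g(p)|<\rho$, the map $t\mapsto t+(1-|t|/\rho)g(p)$ is an increasing bijection of $[-\rho,\rho]$, and it sends $0$ to $g(p)$. Thus $\Psi$ is a continuous bijection of the compact set $T$, hence a homeomorphism. It fixes every point of $\{|\delta|=\rho\}\supset\partial T$, so it extends by the identity to a homeomorphism of $\mathbb R^d$.

By (6), $\Psi$ maps $S\cap T$ onto $\hat H\cap T$. Outside $T$, the sets $S$ and $\hat H$ coincide by Lemma 2. Therefore $\Psi(S)=\hat H$, and consequently $\Psi(\partial S)=\partial\hat H$. ∎
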